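# Stochastic Submodular Maximization with Missing and Coarse Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the benefit of adaptivity in stochastic submodular maximization survives when outcomes are observed imperfectly. If each outcome is reported with probability $q$, the worst-case fraction of the adaptive optimum that can be obtained under a cardinality constraint is exactly $\max\{1-\frac1e,\frac1{2-q}\}$. If outcomes are reported on a scale with $L$ levels and the budget is $k$, this fraction moves from $1-\frac1e$ to $1$ at $L=\Theta(\log k)$. We find its exact asymptotic value for $L\ge(\ln k)/3.7$.

## 1 Introduction

A function $f:[0,1]^n\to\mathbb R_+$ is submodular if

$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$$

for all $x,y$, with the maximum and minimum taken in each coordinate. Asadpour, Nazerzadeh and Saberi [3] introduced the problem of maximizing a monotone function of this kind by choosing $k$ elements whose outcomes are independent random variables in $[0,1]$. An adaptive policy sees each outcome before making its next choice, and a non-adaptive policy sees nothing. They proved that the best non-adaptive policy obtains a $1-\frac1e$ fraction of the adaptive optimum. This constant is tight [2].

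The applications behind the model often lie between these two cases. In viral marketing, only some of the targeted customers tell the seller whether they adopted the product. In sensor placement, a sensor may work although its status message is lost. In capital budgeting, an investor may receive a rating of a project long before its exact return is known. In each case the true outcome counts toward the objective, but the policy sees only part of it.

This raises two questions. *What fraction of the outcomes must be observed, and how precisely, for adaptivity to pay?* As far as we know, neither has been studied. The results of [2, 3] only place the attainable fraction between $1-\frac1e$ and $1$.

**Our Results:** If each outcome is reported independently with probability $q$, the worst-case fraction is exactly

$$\max\Big\{1-\frac1e,\ \frac1{2-q}\Big\}.$$

Thus feedback does not improve the guarantee at all until $q$ exceeds $\frac{e-2}{e-1}\approx0.418$. Above that point, the best guarantee comes from running the optimal adaptive policy and replacing each missing report by a fresh sample.

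Suppose instead that every report takes one of $L$ values, and that the policy may design the scale. For $\delta>0$ put

$$\beta=\frac{\delta}{e^\delta-1},\qquad \eta(\delta)=\frac{\beta-1-\ln\beta}{\delta},\tag{1}$$

and let $\eta(0)=0$. If $(\ln k)/L\to\delta\le3.7$, the worst-case fraction tends to $1/(1+\eta(\delta))$. For example, $\ln k$ levels give about $0.890$. If $L=o(\log k)$, the fraction tends to $1-\frac1e$. So the whole transition takes place around $\log_2\log k$ bits per outcome.

Section 3 gives the policies. Section 4 proves the matching bounds, both from the instance in Section 2.1. Like the adaptivity gap, these results concern information and place no limit on computation. The hard instances have superpolynomial size in $k$.

### 1.1 Related Work

The closest work is on adaptivity gaps. Besides [2, 3], Gupta, Nagarajan and Singla [9] analyzed the non-adaptive policy that follows a random path of the optimal decision tree. Bradac, Singla and Zuzic [4] proved that this policy loses at most a factor of 2, which is tight for prefix-closed constraints. Our Lemma 2 extends their comparison of real and virtual outcomes to the case where the two are correlated.

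Most of our work goes into the impossibility results. As in the tight example of [2], our adaptive policy gains by trying each point until it is covered. The hard instance of [4] uses its constraint to confine a policy to one path. A cardinality constraint cannot do this, so we must also handle policies that skip ahead, branch and restart.

Other work limits *when* outcomes are seen. Agarwal, Assadi and Khanna [1], Ghuge, Gupta and Nagarajan [7], and Esfandiari, Karbasi and Mirrokni [5] allow a few rounds of exact observations. Hoefer, Schewior and Schmand [11] use repeated quantile tests to select a single item of high value. The randomly shifted scale in Theorem 4 is the classical device of dithering [8], applied to the logarithm of a rank.

## 2 Problem Definition

An instance consists of independent random variables $X_1,\dots,X_n\in[0,1]$ with known distributions, a measurable monotone submodular function $f:[0,1]^n\to\mathbb R_+$, and a budget $k$. A policy picks at most $k$ distinct elements, one at a time. Its value is $E[f(x)]$, where $x_i=X_i$ if $i$ is picked and $x_i=0$ otherwise. Let OPT be the supremum of the values of policies that see every picked outcome exactly.

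A *channel* is a possibly randomized map from an outcome to a signal, and a *feedback model* $\mathcal Q$ is a set of channels. At each step a $\mathcal Q$-policy chooses an element and a channel in $\mathcal Q$, using earlier signals and its own coins. It then sees only the signal. We study two models.

- **Missing feedback, $\mathcal E_q$.** The only channel returns the outcome with probability $q$ and a blank otherwise, independently of everything else.
- **Coarse feedback, $\mathcal C_L$.** Every channel with at most $L$ possible signals is allowed.

Let $\rho_k(\mathcal Q)$ be the infimum, over instances with budget $k$ and $\mathrm{OPT}>0$, of the best value of a $\mathcal Q$-policy divided by OPT. A policy can ignore its signals, so the adaptivity gap theorem ([3, Theorem 7], [2, Theorem 1]) gives

$$\rho_k(\mathcal Q)\ge1-\tfrac1e.\tag{2}$$

We write $|x|$ for the sum of the coordinates of $x$, $x^+$ for its positive part, and $\mathbf e_i$ for the $i$th unit vector.

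### 2.1 An Example: Stochastic Maximum k-Cover on a Tree

Fix $\varepsilon\in(0,\frac14)$ and let $k$ be large. Let $X$ be a random variable on a grid $\mathcal G=\{0,\frac1K,\dots,1\}$ whose mean $m$ satisfies

$$(\ln k)^2/k\le m\le\tfrac14.\tag{3}$$

Both $X$ and $K$ may depend on $k$. Put

$$H=\lceil\varepsilon^{-2}\rceil,\quad N=\lfloor k/H\rfloor,\quad D=\Big\lceil\frac{Nm}{1-2\varepsilon}\Big\rceil,\quad D_0=(1-\varepsilon)D,\quad \mu=\frac{\varepsilon}{D_0}.$$

Then $D\le N$ and $D=\Omega((\ln k)^2)$.

Take a rooted tree with depths $0,\dots,H-1$. Every node $v$ above the last level has one child $vw$ for each vector $w\in\mathcal G^N$ with $|w|=D$. Every node holds $N$ elements, whose outcomes are independent copies of $X$. For a vector $x$ indexed by all the elements, $x_v$ denotes its part at node $v$.

A random *point* consists of a uniform starting depth $s\in\{0,\dots,H-1\}$ and, for each element $(v,i)$, an independent exponential threshold $T_{v,i}$ of rate $\mu$. For such a point:

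- A vector $a\in[0,1]^N$ *hits* $v$ if $a_i>T_{v,i}$ for some $i$. This has probability $1-e^{-\mu|a|}$.
- The edge from $v$ to $vw$ is *open* if $w$ does not hit $v$.
- A node is *live* if it has depth $s$ or is reached from depth $s$ by descending open edges.
- The point is *covered* by $x$ if $x_v$ hits $v$ for some live node $v$.

Let $f(x)$ be the probability that the point is covered. If $x\vee y$ covers a point, then $x$ or $y$ does. If $x\wedge y$ covers it, then both do. Hence $f$ is submodular, and it is clearly monotone. For $K=1$ this is a weighted maximum $k$-cover instance in which each element covers either a fixed set or nothing.

One can read $w$ as a guess of the outcomes at $v$. The elements below $vw$ ignore the points that would already be covered if the guess were right.

**Lemma 1.** *In this instance, $\mathrm{OPT}\ge(1-3\varepsilon)(1-\varepsilon)-o(1)$ as $k\to\infty$.*

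*Proof.* Start at the root. Pick all $N$ elements of the current node $v$ and move to a child $vw$ with $w\ge x_v$. Such a child exists if $|x_v|\le D$, and otherwise we move to any child. This uses $HN\le k$ picks.

Each $|x_v|$ has variance at most $D$ and mean within $1$ of $(1-2\varepsilon)D$. By Chebyshev's inequality, with probability $1-o(1)$ all $H$ visited nodes satisfy $(1-3\varepsilon)D\le|x_v|\le D$. In that case, whenever $x_v$ hits $v$ the next edge is closed, so different nodes cover disjoint sets of points. By concavity, $1-e^{-\mu|x_v|}\ge(1-3\varepsilon)(1-e^{-\mu D})$. A point with $s=H-j$ is therefore covered with probability at least

$$(1-3\varepsilon)\sum_{i=0}^{j-1}e^{-\mu Di}(1-e^{-\mu D})\ge(1-3\varepsilon)(1-e^{-\varepsilon j}).$$

Finally, $\frac1H\sum_{j=1}^He^{-\varepsilon j}\le\frac1{\varepsilon H}\le\varepsilon$. ∎

## 3 Near-Optimal Policies for Missing and Coarse Feedback

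Both of our policies feed *virtual outcomes* to a fully adaptive policy. We say that $V_1,\dots,V_n$ are virtual outcomes with *miss rate* $\kappa$ if the pairs $(X_i,V_i)$ are independent, $V_i$ is distributed as $X_i$, and

$$\Pr[V_i\in J,\ X_i\notin J]\le\kappa\Pr[X_i\in J]$$

for every upward-closed set $J\subseteq[0,1]$. The case $\kappa=1$ of the next lemma, with $V_i$ independent of $X_i$, is the bound of [4].

**Lemma 2.** *Run an adaptive policy $\pi$, showing it $V_i$ whenever it picks $i$. The expected value of the real outcomes of the picked elements is at least $\frac1{1+\kappa}$ times the value of $\pi$.*

*Proof.* Let $i_1,i_2,\dots$ be the picks, and let $x^t$ be the vector of real outcomes after $t$ picks. Let $x$ and $\tilde x$ be the final real and virtual vectors. The value of $\pi$ is $E[f(\tilde x)]$.

Raise $x$ to $x\vee\tilde x$ one coordinate at a time. Just before coordinate $i_t$ is raised, the current vector dominates $x^t$ and agrees with it in that coordinate. Monotonicity and submodularity give

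$$f(\tilde x)\le f(x\vee\tilde x)\le f(x)+\sum_t\big[f(x^t\vee V_{i_t}\mathbf e_{i_t})-f(x^t)\big].$$

Condition on the coins of $\pi$ and on the first $t-1$ pairs. This determines $i=i_t$ and leaves the law of $(X_i,V_i)$ unchanged. The function $\psi(a)=f(x^{t-1}\vee a\mathbf e_i)-f(x^{t-1})$ is nonnegative and nondecreasing. The $t$th bracket equals $(\psi(V_i)-\psi(X_i))^+$, so its conditional expectation is

$$\int_0^\infty\Pr[\psi(V_i)>r\ge\psi(X_i)]\,dr\le\kappa E[\psi(X_i)].$$

Since $\psi(X_i)=f(x^t)-f(x^{t-1})$, summing over $t$ gives $E[f(\tilde x)]\le(1+\kappa)E[f(x)]$. ∎

With missing feedback, let $V_i$ be $X_i$ if it is reported, and an independent copy otherwise. The miss rate is $1-q$. Together with (2), this gives the following.

**Corollary 3.** *For all $k$ and $q$, $\rho_k(\mathcal E_q)\ge\max\{1-\frac1e,\frac1{2-q}\}$.*

For coarse feedback we use a scale that is geometric in the rank of the outcome. Note that the number $\beta$ in (1) satisfies $\beta<1<\beta e^\delta=\delta+\beta$.

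**Theorem 4.** *Let $L\ge3$, $\varepsilon\in(0,1)$ and $\delta=\frac{\ln(k/\varepsilon)}{L-2}$. Then*

$$\rho_k(\mathcal C_L)\ge\frac1{1+\eta(\delta)}-\varepsilon\ge1-\frac\delta8-\varepsilon.$$

*Proof.* We treat each element independently and drop its index. Write $X=\chi(U)$ with $\chi$ nonincreasing and $U$ uniform on $(0,1)$. A channel can generate the rank $U$ from $X$, breaking ties at atoms randomly.

Put $\tau=\varepsilon/k$. The policy draws $\xi$ uniformly from $[0,1)$ and cuts $(0,\infty)$ into cells at the points $e^{\delta(j+\xi)}$, $j\in\mathbb Z$. The signal is "rare" if $U\le\tau$, and otherwise it names the cell containing $U$. At most $L-1$ cells meet $(\tau,1)$, so there are at most $L$ signals.

Let $B$ be the left endpoint of the cell containing $U$. Then $(U,B)$ has density $1/(\delta b)$ on $\{(u,b):b\le u<e^\delta b,\ u<1\}$. Let $\Psi$ be the continuous distribution function of $B$ given $U>\tau$, and set

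$$U'=\begin{cases}\tau+(1-\tau)\Psi(B)&\text{if }U>\tau,\\ U&\text{if }U\le\tau,\end{cases}\qquad V=\chi(U').$$

Since $U'$ is uniform, $V$ is distributed as $X$, and $\Pr[U'\le t<U]=\Pr[U\le t<U']$ for every $t$.

We claim that this probability is at most $\eta(\delta)t$. It is zero unless $\tau<t<1$. For such $t$ there is a number $b_t$ such that, when $U>\tau$, we have $U'\le t$ exactly when $B\le b_t$. If $b_t\le\beta t$, then

$$\Pr[U'\le t<U]\le\int_{te^{-\delta}}^{\beta t}\frac{e^\delta b-t}{\delta b}\,db=\frac t\delta(\beta e^\delta-1-\delta-\ln\beta)=\eta(\delta)t.$$

If $b_t>\beta t$, then

$$\Pr[U\le t<U']\le\int_{\beta t}^t\frac{t-b}{\delta b}\,db=\eta(\delta)t.$$

The preimage under $\chi$ of an upward-closed set is an initial interval of $(0,1)$. Hence the miss rate is $\eta(\delta)$.

The policy can compute $V$ unless the signal is "rare". It follows the run of Lemma 2, with $\pi$ arbitrarily close to optimal, and stops after the first rare signal. Such a signal occurs with probability at most $k\tau=\varepsilon$. Given the history up to that moment, the omitted picks form an adaptive policy on fresh elements. By submodularity they would have added at most OPT in expectation. This proves the first inequality.

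For the second, Hoeffding's lemma states that $\ln(1-\lambda+\lambda e^\delta)-\lambda\delta\le\delta^2/8$ for $\lambda\in[0,1]$. At $\lambda=(1-\beta)/\delta$ the left side is $\delta\eta(\delta)$, so $\eta(\delta)\le\delta/8$. ∎

## 4 The Value of Feedback: Matching Upper Bounds

In this section we show that the guarantees above cannot be improved.

**Theorem 5.** *For every $q\in[0,1]$,*

$$\inf_k\rho_k(\mathcal E_q)=\lim_{k\to\infty}\rho_k(\mathcal E_q)=\max\Big\{1-\frac1e,\frac1{2-q}\Big\}.$$

*The upper bound holds even for weighted coverage with identically distributed 0/1 outcomes.*

**Theorem 6.** *Let $L=L(k)$ and $k\to\infty$. If $(\ln k)/L\to\delta\in[0,3.7]$, then $\rho_k(\mathcal C_L)\to1/(1+\eta(\delta))$. If $L=o(\log k)$, then $\rho_k(\mathcal C_L)\to1-\frac1e$.*

The proof has two steps. We first show that no guess $w$ used by the policy overlaps the real outcomes too much. We then bound the coverage of every subtree with this property by a potential function.

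Call $\omega:[0,1]\to[0,1)$ a *profile* if it is concave and continuously differentiable, $\omega(0)=0$, $0\le\omega'\le1$, and $z\omega'(z)/(1-\omega(z))$ is nondecreasing. For a profile, define

$$\kappa=1-\omega(1),\qquad \ell(z)=\ln\Big(1+\frac z{1-\omega(z)}\Big),\qquad C=\sup_{0<z\le1}\frac{\ell(z)}z\le\frac1\kappa.\tag{4}$$

Informally, a policy that picks a fraction $z$ of the elements at a node can get a fraction $\omega(z)$ of its guess right. Doing this along a whole path covers a fraction $1-e^{-\ell(z)}$ of the points and costs a fraction $z$ of the budget.

Formally, a sequence of models $\mathcal Q_k$ has *overlap at most $\omega$* if for every $\alpha\in(0,1)$ there is a finite set $\Lambda\subset[0,1]\times[0,2]$ with the following properties.

1. $\min_{(\lambda,\gamma)\in\Lambda}(\lambda+\gamma z)\le\omega(z)+\alpha$ for all $z\in[0,1]$.
2. For every large $k$ there is a grid variable $X$ satisfying (3) such that
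$$E[\min(V,X)]\le\lambda E[V]+\gamma E[X]\tag{5}$$
whenever $(\lambda,\gamma)\in\Lambda$ and $V\in[0,1]$ is a function of the signal that a channel of $\mathcal Q_k$ produces from $X$.

Assume that this holds. Fix $\varepsilon$, take $\alpha=\varepsilon\kappa/4$, and build the instance of Section 2.1 from the corresponding $X$. Fix any $\mathcal Q_k$-policy and let $x$ be its final vector. Let $\mathcal T$ consist of the root, the nodes at which the policy picks an element, and their ancestors. Put $z_v=|x_v|/D_0$.

**Lemma 7.** *With probability $1-o(1)$, uniformly over policies, every $v\in\mathcal T$ and every child $vw\in\mathcal T$ satisfy*

$$z_v\le1\qquad\text{and}\qquad|(w-x_v)^+|\ge D_0(1-\omega(z_v)).\tag{6}$$

*Proof.* Freedman's inequality [6] states that a martingale starting at zero, with increments bounded in absolute value by $R$ and total conditional variance at most $\sigma^2$, ever reaches $a$ with probability at most $\exp(-a^2/(2Ra+2\sigma^2))$.

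We apply it, after centering, to sums whose terms have absolute value at most $3$, nonpositive conditional means, and total conditional variance at most $5D$. Such a sum ever reaches $\alpha D$ with probability at most $e^{-\alpha^2D/22}$. We use only $O(kH|\Lambda|)$ sums, and $D=\Omega((\ln k)^2)$. So with probability $1-o(1)$ all of them stay below $\alpha D$.

For $j\le k$, let $v$ be the $j$th distinct node at which the policy picks an element. The sum of $X_i-m$ over the picks at $v$ is of the stated kind. Hence $|x_v|\le Nm+\alpha D\le D_0$, which is the first claim.

Now fix $(\lambda,\gamma)\in\Lambda$. For a picked element $i$, define

$$G_i=\max_{a\in\mathcal G}E[\min(a,X_i)-\lambda a\mid\text{the channel and signal of }i].$$

This lies between $0$ and the posterior mean of $X_i$. Applying (5) to the maximizer shows that the expectation of $G_i$ just before the pick is at most $\gamma m$.

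An edge from $v$ to $vw$ *enters* when the policy first decides to pick an element in the subtree of $vw$. At most $kH$ edges enter, and we index them in order of entry. For such an edge, let $I$ and $I'$ be the elements picked at $v$ before and after it enters. Then $|w\wedge x_v|-\lambda D-\gamma|x_v|$ is at most

$$\sum_{i\in I}(G_i-\gamma X_i)+\sum_{i\in I}\big(\min(w_i,X_i)-\lambda w_i-G_i\big)+\sum_{i\in I'}\big(\min(w_i,X_i)-\lambda w_i-\gamma X_i\big).$$

We check the three sums in turn.

- The first is a partial sum of $G_i-\gamma X_i$ over the picks at the $j$th node, for some $j$. That sequence has at most $N$ terms. Each has nonpositive conditional mean and conditional second moment at most $5m$.
- For the second, condition on the policy's coins and on the signals seen when the edge enters. This fixes $v$, $w$, $I$ and the $G_i$. The likelihood of the signals factors over the elements, so the outcomes in $I$ are independent, each with its own posterior law. Term $i$ has nonpositive mean by the definition of $G_i$, and variance at most $w_i$.
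- In the third, $w_i$ is fixed before $i$ is picked. By (5) with constant $V$, each term has nonpositive conditional mean. Its conditional variance is at most $4m$.

Thus $|w\wedge x_v|\le D(\lambda+\gamma z_v+3\alpha)$. Choosing the best pair in $\Lambda$ and using $4\alpha=\varepsilon\kappa\le\varepsilon(1-\omega(z_v))$, we get

$$|(w-x_v)^+|=D-|w\wedge x_v|\ge D(1-\omega(z_v)-4\alpha)\ge D_0(1-\omega(z_v)).\qquad∎$$

The next lemma constructs the potential. Its subadditivity is what allows the subtree $\mathcal T$ to branch arbitrarily.

**Lemma 8.** *Let $A(h,z)=z-(1-\omega(z))(e^h-1)$. There is a nondecreasing subadditive function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ such that, for every $z\in[0,1]$ and every nonnegative solution of $h'=A(h,z)$ on $[0,\varepsilon]$,*

$$\int_0^\varepsilon h(t)\,dt+\Phi(h(\varepsilon))-\Phi(h(0))\le C\varepsilon z.$$

*Proof.* The function $\ell$ increases continuously and strictly from $0$ to $P=\ell(1)$. For $a\in[0,P)$ let $\zeta=\ell^{-1}(a)$, so that $A(a,\zeta)=0$. Define

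$$\varphi(a)=\frac C{\partial_zA(a,\zeta)}=\frac C{1+\omega'(\zeta)(e^a-1)}=\frac C{1+\zeta\omega'(\zeta)/(1-\omega(\zeta))}.$$

Because $\omega$ is a profile, $\varphi$ is nonincreasing on $[0,P)$ and $\varphi(a)\ge Ce^{-a}$. Since $A$ is concave in $z$ and $a=\ell(\zeta)\le C\zeta$,

$$\varphi(a)A(a,z)\le C(z-\zeta)\le Cz-a.$$

Extend $\varphi$ periodically with period $P$, and write any $h\ge0$ as $a+jP$ with $a\in[0,P)$ and $j$ an integer. We have $1-\omega(z)\ge\kappa$ and $e^{jP}-1\ge j(e^P-1)=j/\kappa$. Hence $A(h,z)\le A(a,z)-je^a$. As $C\ge P$,

$$\varphi(h)A(h,z)\le Cz-a-jC\le Cz-h.\tag{7}$$

Put $\Phi(h)=\int_0^h\varphi$. A solution $h(t)$ is constant or strictly monotone, so $\Phi(h(\varepsilon))-\Phi(h(0))=\int_0^\varepsilon\varphi(h)h'\,dt$. Integrating (7) gives the inequality.

For subadditivity we must show that the integral of $\varphi$ over any interval of length $b$ is at most $\Phi(b)$. After removing whole periods we may assume $b<P$. Modulo $P$, the interval is then a subset of $[0,P)$ of measure $b$. Since $\varphi$ is nonincreasing there, $[0,b)$ has the largest integral among such sets. ∎

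**Lemma 9.** *If (6) holds throughout $\mathcal T$, then*

$$f(x)\le\frac1H+e^{3\varepsilon}\Big(1-\exp\Big(-\frac CH\sum_{v\in\mathcal T}z_v\Big)\Big).$$

*Proof.* We will use the inequality

$$1-\prod_j(1-ay_j)\le a\Big(1-\prod_j(1-y_j)\Big)\qquad(a\ge1,\ 0\le ay_j\le1).\tag{8}$$

It holds because $t\mapsto1-\prod_j(1-ty_j)$ is concave on $[0,a]$ and vanishes at $0$.

All sums and products below range over nodes of $\mathcal T$. Let $c_v$ be the probability that $x_u$ hits $u$ for some node $u$ reached from $v$ by descending open edges, with $u=v$ allowed. Disjoint subtrees have independent thresholds, so

$$f(x)=\frac1H\sum_{s=0}^{H-1}f_s,\qquad f_s=1-\prod_{\mathrm{depth}(v)=s}(1-c_v).$$

*One node.* Fix $v$ and write $z=z_v$. The vector $x_v$ fails to hit $v$ with probability $e^{-\varepsilon z}$. Given this, the thresholds at $v$ are still independent, and by (6) the edge to $vw$ is open with probability

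$$e^{-\mu|(w-x_v)^+|}\le e^{-\varepsilon(1-\omega(z))}.$$

The functions $1-c_{vw}\mathbf 1[\text{the edge to }vw\text{ is open}]$ are nonnegative and nonincreasing in these thresholds. For such functions of independent variables, Harris's inequality [10] says that the expectation of the product is at least the product of the expectations. Therefore

$$1-c_v\ge e^{-\varepsilon z}\prod_w\big(1-e^{-\varepsilon(1-\omega(z))}c_{vw}\big).$$

Put $y_v=e^{-\varepsilon}c_v$, $b_v=1-\prod_w(1-y_{vw})$ and $r=1+z-\omega(z)\le2$. Applying (8) with $a=e^{\varepsilon\omega(z)}$ gives

$$y_v\le e^{-\varepsilon}(1-e^{-\varepsilon z})+e^{-\varepsilon r}b_v.$$

For $t\in[0,\varepsilon]$ define

$$Y_v(t)=z\int_0^te^{-ru}\,du+e^{-rt}b_v,\qquad h_v(t)=-\ln(1-Y_v(t)).$$

Here $Y_v(t)$ is a convex combination of $z/r<1$ and $b_v<1$, so $h_v$ is finite and nonnegative. From $Y_v'=z-rY_v$ we obtain $h_v'=A(h_v,z_v)$. Also $Y_v(\varepsilon)\ge y_v$, because $ru\le\varepsilon+zu$ for $u\le\varepsilon$.

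*The whole tree.* It follows that

$$h_v(0)=-\sum_w\ln(1-y_{vw})\le\sum_wh_{vw}(\varepsilon),$$

and so $\Phi(h_v(0))\le\sum_w\Phi(h_{vw}(\varepsilon))$. When we sum Lemma 8 over $\mathcal T$, the potential terms therefore have a nonnegative total. This leaves

$$\sum_v\int_0^\varepsilon h_v(t)\,dt\le C\varepsilon\sum_vz_v.\tag{9}$$

For $s\ge1$ and $t\in[0,\varepsilon]$, use (8) twice, together with $Y_v(t)\ge e^{-2\varepsilon}b_v$:

$$f_s\le e^\varepsilon\Big(1-\prod_{\mathrm{depth}(v)=s-1}(1-b_v)\Big)\le e^{3\varepsilon}\Big(1-\exp\Big(-\sum_{\mathrm{depth}(v)=s-1}h_v(t)\Big)\Big).$$

Bound $f_0$ by $1$ and average over the depths and over $t$. Jensen's inequality and (9) complete the proof. ∎

**Corollary 10.** *If the models $\mathcal Q_k$ have overlap at most $\omega$, then $\limsup_k\rho_k(\mathcal Q_k)\le1-e^{-C}$.*

*Proof.* Each pick has conditional mean $m$, so for large $k$

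$$E\Big[\sum_vz_v\Big]\le\frac{km}{D_0}\le\frac{H(N+1)m}{D_0}\le H.$$

By Lemmas 7 and 9, Jensen's inequality and $f\le1$, every $\mathcal Q_k$-policy has value at most $\varepsilon^2+e^{3\varepsilon}(1-e^{-C})+o(1)$. Compare this with Lemma 1, and let $k\to\infty$ and then $\varepsilon\to0$. ∎

It remains to find a profile for each of the two models.

*Proof.* [**Theorem 5**]. By Corollary 3 only the upper bound is needed, and we may assume $q<1$. Let $X$ be $1$ with probability $\theta=\min\{\alpha,\frac14\}$ and $0$ otherwise. When the outcome is reported, use $\min(V,X)\le X$. When it is not, $V$ is constant and $\min(V,X)\le VX$. This gives (5) with $(\lambda,\gamma)=(\theta,q)$, so the overlap is at most the profile $\omega(z)=qz$.

For this profile,

$$\ell'(z)=\frac{1-q}{1+(1-q)z}+\frac q{1-qz}$$

is convex. Hence $\ell(z)/z=\int_0^1\ell'(tz)\,dt$ is convex, and its supremum is the larger of its values at the two ends. Thus $C=\max\{1,\ln\frac{2-q}{1-q}\}$, and Corollary 10 gives the theorem. ∎

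*Proof.* [**Theorem 6**]. The lower bounds follow from (2) and from Theorem 4 with $\varepsilon=1/\ln k$. This also settles $\delta=0$. Suppose now that $(\ln k)/L\to\delta\in(0,\infty)$.

*The distribution.* Let $K=\lfloor k/(\ln k)^2\rfloor$ and $X=M/K$, where $M\in\{1,\dots,K\}$ satisfies $\Pr[M\ge j]=1/j$. Then (3) holds for large $k$, $K\,E[X]\ge\ln K$, and $\Pr[M>t]\le1/t$ for $t>0$.

Let $V$ take at most $L$ values, and put $u(t)=\Pr[KV>t]$. For $\lambda\in[0,1]$,

$$K\,E[\min(V,X)-\lambda V]\le1+\int_1^K\big(\min\{u(t),1/t\}-\lambda u(t)\big)\,dt.$$

The values of $KV$ cut $[1,K]$ into at most $L+1$ intervals on which $u$ is constant. On such an interval $(a,b)$, bound the minimum by $u$ up to $c=a+\lambda(b-a)$ and by $1/t$ afterwards. The terms containing $u$ cancel, leaving

$$\ln\frac bc=\Gamma_\lambda\Big(\ln\frac ba\Big),\qquad\text{where }\Gamma_\lambda(d)=-\ln\big(\lambda+(1-\lambda)e^{-d}\big).$$

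The function $\Gamma_\lambda$ is concave and vanishes at $0$, so the whole integral is at most $(L+1)\Gamma_\lambda(\frac{\ln K}{L+1})$. Hence (5) holds with $\gamma=\Gamma_\lambda(\delta)/\delta+o(1)$. Take for $\Lambda$ the pairs $(\lambda,\Gamma_\lambda(\delta)/\delta+\alpha/2)$, with $\lambda$ in a sufficiently fine finite grid. The overlap is then at most

$$\omega(z)=\min_{0\le\lambda\le1}\big(\lambda+z\Gamma_\lambda(\delta)/\delta\big).\tag{10}$$

*The profile.* The expression in (10) is convex in $\lambda$. For $z\le\beta$ its minimum is at $\lambda=0$, and $\omega(z)=z$. For $\beta\le z\le1$ put

$$y=\delta-\ln(z/\beta)\in[\ln(\delta+\beta),\delta],\qquad F=e^y-1-y.$$

The minimizer satisfies $\lambda+(1-\lambda)e^{-\delta}=e^{-y}$, which gives

$$1-\omega(z)=\frac{zF}\delta,\qquad\omega'(z)=\frac y\delta.$$

The two pieces and their derivatives agree at $z=\beta$. The quantity $z\omega'(z)/(1-\omega(z))$ is $z/(1-z)$ on the first piece and $y/F$ on the second, and both increase with $z$. So $\omega$ is a profile. Setting $z=1$ gives $\kappa=\eta(\delta)$.

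*The case $\delta\le3.7$.* We show that $\ell(z)/z$ is nondecreasing. This is clear for $z\le\beta$, where $\ell(z)=-\ln(1-z)$. For $z\ge\beta$, the inequality $\ln(1+a)\le a/\sqrt{1+a}$ and direct differentiation give

$$\ell(z)=\ln\Big(1+\frac\delta F\Big)\le\frac\delta{\sqrt{F(F+\delta)}},\qquad z\ell'(z)=\frac{\delta(F+y)}{F(F+\delta)}.$$

So it suffices to have $F(F+\delta)\le(F+y)^2$, that is, $\delta\le2y+y^2/F$.

For $y<3$, comparing power series gives $F\le\frac{y^2/2}{1-y/3}$. Hence $y^2/F\ge2-\frac23y$ for all $y>0$, and it suffices to have $\delta\le2+\frac43y$. This is immediate for $\delta\le2$. For $2\le\delta\le3.7$ we use $y>\ln\delta$. On that range $2+\frac43\ln\delta-\delta$ is decreasing, and it is positive at $3.7$ because $\ln3.7>1.3$.

Therefore $C=\ell(1)=\ln(1+1/\eta(\delta))$, and Corollary 10 gives the upper bound $1/(1+\eta(\delta))$.

*The case $L=o(\log k)$.* For each fixed $\delta>0$ we eventually have $L\le\lceil(\ln k)/\delta\rceil$, and additional levels cannot hurt. By (4) and Corollary 10,

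$$\limsup_k\rho_k(\mathcal C_L)\le1-e^{-1/\eta(\delta)}.$$

Since $\eta(\delta)\to1$ as $\delta\to\infty$, the theorem follows. ∎

For $3.7<\delta<\infty$, the same proof places every limit point of $\rho_k(\mathcal C_L)$ between $\max\{1-\frac1e,\frac1{1+\eta(\delta)}\}$ and $1-e^{-C}$, with $C$ computed from (10). We have not determined the exact value in that range.

## References

1. A. Agarwal, S. Assadi, and S. Khanna. Stochastic submodular cover with limited adaptivity. In *SODA*, 2019.
2. A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 62(8):2374–2391, 2016.
3. A. Asadpour, H. Nazerzadeh, and A. Saberi. Stochastic submodular maximization. In *WINE*, 2008.
4. D. Bradac, S. Singla, and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*, 2019.
5. H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. In *COLT*, 2021.
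6. D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.
7. R. Ghuge, A. Gupta, and V. Nagarajan. The power of adaptivity for stochastic submodular cover. In *ICML*, 2021.
8. R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Transactions on Information Theory*, 39(3):805–812, 1993.
9. A. Gupta, V. Nagarajan, and S. Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *SODA*, 2017.
10. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.
11. M. Hoefer, K. Schewior, and D. Schmand. Stochastic probing with increasing precision. In *IJCAI*, 2021.
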